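\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Forb}{\mathrm{Forb}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\Zp}{\mathbb Z_p^*}

\title{No Dichotomy for Partitioning Voters into Two Groups\\ under Forbidden Minors, Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electorate may have no visible structure as a whole, and yet consist of two groups whose preferences are highly structured. Kraiczy and Elkind [2022] showed how to find such groups in polynomial time for several domains, each characterized by finitely many forbidden minors with at most three voters. We study how far this result can be extended. Our main theorem is that domains of this kind capture all of NP: for every nontrivial language $L\in\mathrm{NP}$, there is a finite set of minors with at most three voters whose partition problem is polynomial-time many-one equivalent to $L$. Hence, unless $\mathrm P=\mathrm{NP}$, some of these problems are neither in P nor NP-complete, and no algorithm can recognize, or even enumerate, the sets of minors that give a tractable problem. Minors with two voters, by contrast, always give a problem in P. We also classify the domains defined by $3\times3$ minors with distinct votes. There are four such minors, and the problem is NP-complete if exactly one of them is forbidden and in P otherwise. In particular, it is NP-complete for Sen's original notion of value restriction.
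\end{abstract}

\section{Introduction}
The residents of a town have ranked a list of building projects, and Nora has been asked to make sense of the ballots. She suspects that the town is divided into two camps, each with its own way of thinking about the projects. She first tries the hypothesis that each camp is single-peaked on its own axis, and then the hypothesis that each camp follows its own decision tree. Neither fits, so she designs a new model of a coherent camp. She specifies it by a finite list of small configurations of votes, or \emph{minors}, that must not occur within a camp. Can she test this model efficiently? Can she at least tell, by inspecting her list, whether an efficient test exists?

Nora's first two hypotheses can be expressed by forbidden minors too \citep{BH11}, and both can be tested in polynomial time. For single-peaked preferences this is due to \citet{Y20}. For group-separable preferences it follows from a general theorem of \citet{KE22}, which handles any finite set of two-voter minors together with certain families of $3\times3$ minors. That theorem also covers the best-, medium- and worst-restricted domains and the caterpillar group-separable domain. All of these domains are described by minors with at most three voters. One may therefore hope to extend the theorem to a classification that says, for each finite set of such minors, whether the problem is in P or NP-complete.

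\paragraph{Our Contribution}
We show that no such classification exists unless $\mathrm P=\mathrm{NP}$. For every language $L\in\mathrm{NP}$ other than $\varnothing$ and $\{0,1\}^*$, we construct a finite set of minors, each with two or three voters, such that splitting a profile into two groups that avoid these minors is polynomial-time equivalent to $L$ (Theorem~\ref{thm:main}). For instance, one such problem is equivalent to graph isomorphism. The number of candidates in the minors depends on $L$.

If $\mathrm P\ne\mathrm{NP}$, this limits possible improvements of the theorem of Kraiczy and Elkind in two ways. First, some domains are beyond the reach of both polynomial-time algorithms and NP-hardness proofs. Second, the tractable sets of minors are not recursively enumerable, so every sufficient condition for tractability that an algorithm can check misses infinitely many of them. Under the same assumption, three is the least number of voters for which this happens.

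For $3\times3$ minors with distinct votes a classification is possible, and we provide one (Theorem~\ref{thm:small}). It shows that hardness arises already for a classical domain: it is NP-complete to decide whether a profile can be split into two profiles that do not contain the Condorcet cycle as a minor.

\paragraph{Related Work}
Voter partition is one of several measures of distance to a restricted domain; see \citet{ELP17}, \citet{BCW16}, the survey by \citet{ELP22}, and the recent work of \citet{F26} on nearly group-separable elections. With $k\ge3$ groups the problem is NP-complete for single-peaked \citep{ELP17} and group-separable preferences \citep{KE22}. With two groups, the results that we know of are all positive. Besides those mentioned above, they include an algorithm for single-crossing preferences \citep{JPE18}. For the analogous problem of partitioning a graph into two parts from additive hereditary classes, \citet{Far04} proved that every nontrivial case other than bipartiteness is NP-hard.

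\citet{FV98} showed that certain logics for coloring problems capture all of NP up to polynomial-time equivalence. \citet{KN08,KN25} obtained such results for forbidden colored substructures and forbidden ordered subgraphs. Like Feder and Vardi, we place a computation on a grid that is described by local rules. However, in these settings a forbidden pattern can reject a malformed input outright. A forbidden minor only requires that its voters are not all in one group. Thus, every rule against malformed inputs is itself a coloring constraint, which might make the problem NP-hard. Overcoming this is the main task of our construction. We also adapt the selector variables that \citet{PW88} introduced to build minimally unsatisfiable formulas.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$. A \emph{vote} is a linear order on a finite set $C$ of \emph{candidates}, and a \emph{profile} is a list of votes over the same set. A profile $P$ \emph{contains} a profile $Q$ \emph{as a minor} if $Q$ can be obtained from $P$ by deleting votes and candidates, renaming candidates and reordering votes. A $3\times3$ minor has three votes and three candidates. For a set of minors $\cQ$, let $\Forb(\cQ)$ be the domain of all profiles that contain no member of $\cQ$. Every minor that we forbid has pairwise distinct votes, so repeated votes in a profile are immaterial.

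\begin{tcolorbox}
\textsc{$X$ Voter $2$-Partition}:\\
\textbf{Input}: A profile $P$.\\
\textbf{Question}: Is there a partition of $P$ into two (possibly empty) profiles $U,V\in X$?
\end{tcolorbox}

If $X=\Forb(\cQ)$ with $\cQ$ finite, this problem is in NP. If, in addition, every minor in $\cQ$ has two votes, then it is in P, as it asks whether the graph of incompatible pairs of votes is bipartite.

It will be convenient to describe minors implicitly. A property of pairs or triples of votes is \emph{local} if, for some constant $\ell$, it has the form ``there are candidates $a_1,\dots,a_\ell$ such that \dots'', followed by a condition on which $a_i$ are equal and how the votes rank them. Forbidding a local property is the same as forbidding the finitely many minors with at most $\ell$ candidates that have this property.

A hypergraph $H$ is \emph{$2$-colorable} if its vertices can be colored with two colors so that no edge is monochromatic. For a vertex set $W$, the hypergraph $H[W]$ consists of $W$ and the edges contained in $W$. A language $L\subseteq\{0,1\}^*$ is \emph{nontrivial} if $L\neq\varnothing,\{0,1\}^*$. Two problems are \emph{equivalent} if each has a polynomial-time many-one reduction to the other.

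\section{Minors with Three Voters and Three Candidates}\label{sec:small}
Up to isomorphism, there are four $3\times3$ minors with distinct votes:
\[
Q_0=(abc,bca,cab),\quad Q_1=(abc,bca,cba),\quad Q_2=(abc,bca,bac),\quad Q_3=(abc,bca,acb).
\]
To see this, split the six orders of $\{a,b,c\}$ by parity. Each parity class is a copy of the Condorcet cycle $Q_0$. Two orders of different parity agree in exactly one position $j$, and we call them \emph{$j$-related}. For each $j\in[3]$, each order is $j$-related to exactly one order. Hence a triple of mixed parity consists of an order $z$ and the two orders of the other parity that are not $j$-related to $z$, for some $j$. This triple is a copy of $Q_j$.

\begin{theorem}\label{thm:small}
Let $\cQ\subseteq\{Q_0,Q_1,Q_2,Q_3\}$. If $|\cQ|=1$, then \textsc{$\Forb(\cQ)$ Voter $2$-Partition} is {\em NP}-complete. Otherwise it is in {\em P}, and it remains in {\em P} if finitely many two-vote minors are added to $\cQ$.
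\end{theorem}
\begin{proof}
Consider four distinct orders of three candidates. If three of them have the same parity, then their four triples are copies of $Q_0$, $Q_1$, $Q_2$ and $Q_3$, one of each. Otherwise there are two even orders $x,y$ and two odd orders $z,w$. Two of the four mixed pairs are $j$-related for the same $j$. These pairs are disjoint, so we may assume that they are $\{x,z\}$ and $\{y,w\}$. Then $\{x,z,w\}$ is isomorphic to $\{x,y,w\}$, and $\{x,y,z\}$ is isomorphic to $\{y,z,w\}$.

Suppose that $|\cQ|\ne1$. By the above, four distinct orders never contain exactly one forbidden triple. So if three votes form a forbidden minor on a candidate triple $T$, then any vote $d$ forms a forbidden minor with two of them. (If $d$ agrees on $T$ with one of the three, it simply replaces that vote.) Now try all choices of a vote $d\in U$ and a vote $d'\in V$. The group $U$ is in the domain if and only if there are no $u,v\in U$ such that $\{d,u,v\}$ contains a forbidden minor, and similarly for $V$. This is an instance of 2-SAT, also in the presence of two-vote minors.

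Now suppose that $\cQ$ consists of a single minor $(x,y,z)$. Choose a fourth order $d$ so that three of $x,y,z,d$ have the same parity. Then $\{x,y,z\}$ is the only forbidden triple among these four orders. We reduce from $2$-colorability of $3$-uniform hypergraphs, which is NP-complete \citep{Lov73}, using the layout of the hardness proof of \citet{KE22}. There is a voter for each vertex, and a triple of candidates $T_e$ for each edge $e$. All voters rank the triples one after another, in the same order. The three voters in $e$ rank $T_e$ according to $x$, $y$ and $z$, and all others rank it according to $d$. Three candidates that do not form one of the sets $T_e$ are ranked in at most two ways. Hence a group is in $\Forb(\cQ)$ if and only if it contains no edge.
\end{proof}

\citet{KE22} call a $3\times3$ minor a \emph{$j$-minor} if its votes have three different candidates in position $j$. Thus, the $j$-minors are $Q_0$ and $Q_j$. The wording of their Theorem~3 allows one to forbid a single $j$-minor, whereas its proof, and all of its applications, forbid both. Theorem~\ref{thm:small} shows that the latter reading is necessary unless $\mathrm P=\mathrm{NP}$. Similarly, their value-restricted domain forbids all four minors. Their algorithm does not carry over to value restriction in the sense of \citet{Sen66} and \citet{ELP22}, which is the domain $\Forb(\{Q_0\})$.

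\section{Minors with Three Voters and Many Candidates}\label{sec:main}
We now allow the minors to have any fixed number of candidates. The following is our main result.

\begin{theorem}\label{thm:main}
For every nontrivial language $L\in\mathrm{NP}$ there is a finite set $\cQ$ of minors, each with two or three votes, such that \textsc{$\Forb(\cQ)$ Voter $2$-Partition} is equivalent to $L$. The set $\cQ$ can be computed from a nondeterministic Turing machine for $L$ and a polynomial bound on its running time.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that $\mathrm P\ne\mathrm{NP}$, and let $\cQ$ range over the finite sets of minors with at most three votes.
\begin{enumerate}
\item[(a)] For some $\cQ$, \textsc{$\Forb(\cQ)$ Voter $2$-Partition} is neither in {\em P} nor {\em NP}-complete.
\item[(b)] The collection of sets $\cQ$ for which the problem is in {\em P} is not recursively enumerable. Neither is the collection of sets for which it is {\em NP}-complete.
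\end{enumerate}
\end{corollary}
\begin{proof}
\citet{Lad75} proved that if $\mathrm P\ne\mathrm{NP}$, then some language in NP is neither in P nor NP-complete. This gives~(a). For (b), given a Turing machine $T$, let
\begin{align*}
L_T&=\{1\}\cup\{0x: x\in\mathrm{SAT}\text{ and $T$ halts on the empty input within $|x|$ steps}\},\\
L'_T&=\{1\}\cup\{0x: x\in\mathrm{SAT}\text{ and $T$ does not halt on the empty input within $|x|$ steps}\}.
\end{align*}
If $T$ never halts, then $L_T$ is finite and $L'_T$ is NP-complete. If $T$ halts, it is the other way round. By Theorem~\ref{thm:main}, an enumeration of either collection would let us enumerate the machines that never halt, which is impossible.
\end{proof}

The next two sections prove Theorem~\ref{thm:main} for a fixed language $L$. Section~\ref{sec:hyper} constructs a family of hypergraphs whose $2$-colorability is as hard as $L$, and becomes no harder when vertices are deleted. We need this robustness because the vertices will be voters, and a forbidden minor cannot demand that a voter is present. Section~\ref{sec:profiles} encodes each hypergraph by three cyclic orders of the candidates, and each vertex by a vote obtained by cutting one of these orders open. Any three votes, one from each cyclic order, then carry the entire encoding, so three-voter minors can inspect it. If both groups use all three cyclic orders, they see the same hypergraph. If they do not, the problem collapses to 2-SAT.

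\section{From Languages to Hypergraphs}\label{sec:hyper}
We start with structures that describe computation tables, possibly with parts missing.

\begin{definition}[Boards]
A \emph{type} consists of a \emph{letter} from $\{0,1,\Box,\Diamond\}$ and one of the marks \emph{first}, \emph{inner} and \emph{last}. A \emph{board} is a finite set of \emph{cells}, each with a type, together with two binary relations $S$ and $K$. If $S(c,d)$ holds, then $d$ is a \emph{successor} of $c$ and $c$ is a \emph{predecessor} of $d$. A board is \emph{legal} if the following conditions hold.
\begin{enumerate}
\item[(B1)] At most one cell is first, and its letter is not $\Diamond$.
\item[(B2)] $S$ and $K$ are partial functions without fixed points, $S$ is injective, and $K$ is defined only on $\Diamond$-cells. A first cell has no predecessor, and a last cell has no successor.
\item[(B3)] The successor of a $\Box$-cell has letter $\Box$ or $\Diamond$, and the successor of a $\Diamond$-cell has letter $\Diamond$.
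\item[(B4)] Suppose that $d=S(c)$ and $K(d)$ is defined. If $c$ is not a $\Diamond$-cell, then $K(d)$ is first. If $S(K(c))$ is defined, then it equals $K(d)$.
\end{enumerate}
\end{definition}

Every violation of these conditions is witnessed by a bounded number of cells and by the presence (never the absence) of pairs in $S$ and $K$.

A \emph{standard board} for a word $w\in\{0,1\}^*$ has cells $c_1,\dots,c_N$ whose letters spell $w\,\Box^{n-|w|}\Diamond^{N-n}$, where $n\ge1$ and $N\ge2$. The cell $c_1$ is first, $c_N$ is last, and the others are inner. We have $S(c_i)=c_{i+1}$ for $i<N$ and $K(c_i)=c_{i-n}$ for $i>n$. Thus, it is a table with $n$ columns that is read row by row, and $K$ points one row up. Standard boards are legal.

The \emph{path} of a legal board consists of the first cell and its iterated successors; it is empty if there is no first cell. The path is \emph{complete} if it ends in a last cell and $K$ is defined on all of its $\Diamond$-cells. A complete path is a standard board: its letters have the right form by (B1) and (B3), and $K(c_i)=c_{i-n}$ follows from (B4) by induction.

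\begin{definition}[Blueprints]
A \emph{blueprint} consists of a finite set $\Lambda$ of \emph{roles}, split into parts $\Lambda_0,\Lambda_1,\Lambda_2$, and of a set of inner and outer edges for each type. An \emph{inner edge} is a set of two or three roles from pairwise different parts. An \emph{outer edge} is a pair $(\lambda,\lambda')\in\Lambda_1\times\Lambda_0$ with one of the directions \emph{back}, \emph{up} and \emph{home}.

Given a board $B$, the hypergraph $H(B)$ has a vertex $(c,\lambda)$ for each cell $c$ and each role $\lambda$. An inner edge $e$ of the type of $c$ gives the edge $\{c\}\times e$. An outer edge $(\lambda,\lambda')$ of the type of $c$ gives the edge $\{(c,\lambda),(d,\lambda')\}$ for each cell $d$ such that $S(d,c)$ holds (back), $K(c,d)$ holds (up), or $d$ is first (home).
\end{definition}

The goal of this section is the following statement.

\begin{proposition}\label{prop:hyper}
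There is a blueprint with the following properties.
\begin{enumerate}
\item[(a)] Given a word $w$, we can construct in polynomial time a standard board $B$ such that $H(B)$ is $2$-colorable if and only if $w\in L$.
\item[(b)] Given a legal board $B$ and a set $W$ of vertices of $H(B)$, we can in polynomial time either decide whether $H(B)[W]$ is $2$-colorable, or find a word $w$ such that it is $2$-colorable if and only if $w\in L$.
\end{enumerate}
\end{proposition}

We first prove its analogue for formulas. A \emph{scheme} $\Phi$ gives every cell its own copy of a fixed finite set of Boolean variables, and gives every type a finite list of \emph{templates}. A template is a nonempty clause, without repeated variables, over the variables of a cell $c$, of its predecessor (unless the type is first), and of $K(c)$ (if the letter is $\Diamond$). For a legal board $B$, the formula $\Phi(B)$ has one clause for each cell and each template of its type, provided that the cells mentioned by the template exist. On a standard board we list the clauses cell by cell.

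Our starting point is the tableau construction of \citet{Cook71}. Appendix~\ref{app:hyper} verifies that it can be put in the following form.

\begin{lemma}\label{lem:cook}
There are a scheme $\Phi_0$ and a polynomial-time decidable set of standard boards, called \emph{fitting} boards, with the following properties.
\begin{enumerate}
\item[(a)] All types have the same number $\mu$ of templates. Each template mentions at most one cell besides its own, and each type with letter $\Diamond$ has a template that mentions $K(c)$.
\item[(b)] If $B$ is a standard board for $w$, then $\Phi_0(B)$ is satisfiable if and only if $B$ is fitting and $w\in L$. A fitting board for a given word can be constructed in polynomial time.
\item[(c)] If $B$ is standard, then deleting the first clause of $\Phi_0(B)$ leaves a satisfiable formula, and so does deleting the last clause.
\end{enumerate}
\end{lemma}

Deleting clauses from $\Phi_0(B)$ may produce questions that are harder than $L$. We prevent this by making every clause indispensable, using a local version of the construction of \citet{PW88}.

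\begin{lemma}\label{lem:critical}
There is a scheme $\Phi$ such that the following holds for every legal board $B$ and every sublist $\Psi$ of $\Phi(B)$. If the path $B'$ of $B$ is complete and $\Psi$ contains all clauses of $\Phi(B')$, then $\Psi$ is satisfiable if and only if $\Phi_0(B')$ is. In every other case $\Psi$ is satisfiable.
\end{lemma}
\begin{proof}
Give each cell new variables $l_j,r_j,s_j$ for $j\in[\mu]$, and let $l_0$ and $r_0$ stand for the variables $l_\mu$ and $r_\mu$ of its predecessor. Replace the $j$-th template $\kappa_j$ of each type by the templates
\begin{align*}
\alpha_j&=\kappa_j\lor l_{j-1}\lor r_j, &
\beta_{j,x}&=\neg s_j\lor\neg x\lor r_j\quad\text{for each literal $x$ of $\kappa_j\lor l_{j-1}$},\\
\gamma_j&=\neg l_j\lor l_{j-1}\lor s_j, &
\delta_j&=\neg r_{j-1}\lor r_j\lor s_j .
\end{align*}
For first types, omit $\beta_{1,l_0}$ and $\delta_1$, and drop the literal $l_0$ from the other templates. For last types, omit $\gamma_\mu$, and drop the literal $r_\mu$ from the other templates.

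On all cells outside the path, set the $l$-variables to true and the $r$- and $s$-variables to false. Such a cell is not first, and its predecessor, if any, is also outside the path. Hence all clauses of these cells are satisfied. The variables just set do not occur in clauses of path cells, so it remains to consider the path. If the path has no last cell, we satisfy its clauses by setting its $r$-variables to true and its $l$- and $s$-variables to false.

So assume that the path ends in a last cell. Number the templates of $\Phi_0$ along the path as $\kappa_1,\dots,\kappa_M$, and number the new variables and clauses accordingly. For $j\in[M]$, let $\sigma_j$ be an assignment in which $s_i$ is true exactly for $i=j$, $l_i$ is true exactly for $i\ge j$, $r_i$ is true exactly for $i<j$, and all literals of $\kappa_j$ on existing cells are false. These literals have distinct variables by Lemma~\ref{lem:cook}(a) and (B2), so $\sigma_j$ exists. It satisfies every clause of the path except $\alpha_j$. If the path is not complete, then some $\kappa_j$ mentions a cell $K(c)$ that does not exist. Then $\alpha_j$ is not in $\Phi(B)$, and $\sigma_j$ shows that $\Psi$ is satisfiable.

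Next, suppose that the path is complete and $\Psi$ lacks one of its clauses. We satisfy all the others as follows.
\begin{itemize}
\item If $\alpha_j$ is missing, use $\sigma_j$.
\item If $\beta_{j,x}$ is missing and $x$ is a literal of $\kappa_j$, use $\sigma_j$ but make $x$ true.
\item If $\beta_{j,l_{j-1}}$ is missing, use $\sigma_j$ but make $l_{j-1}$ and $s_{j-1}$ true. The clauses $\beta_{j-1,x}$ hold because $r_{j-1}$ is true.
\item If $\gamma_j$ is missing, then $j<M$. Make $l_i$ true for $i\ge j$ and all other new variables false, and satisfy $\kappa_1,\dots,\kappa_{M-1}$ by Lemma~\ref{lem:cook}(c).
\item If $\delta_j$ is missing, then $j>1$. Make $r_i$ true for $i<j$ and all other new variables false, and satisfy $\kappa_2,\dots,\kappa_M$ by Lemma~\ref{lem:cook}(c).
\end{itemize}

Finally, suppose that no clause of the complete path $B'$ is missing. A satisfying assignment for $\Phi_0(B')$ extends to $\Phi(B')$ by setting all new variables to false. Conversely, take a satisfying assignment for $\Phi(B')$. If some $s_j$ is true, take the largest such $j$. The clauses $\delta_M,\dots,\delta_{j+1}$ force $r_j$ to be false (for $j=M$ this literal has been dropped). The clauses $\beta_{j,x}$ then falsify the rest of $\alpha_j$, a contradiction. So all $s_j$ are false. The clauses $\gamma_j$ and $\delta_j$ now force $l_i$ and $r_i$ to be false for all $i<M$, and hence every $\kappa_j$ holds.
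\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hyper}]
We turn each template of $\Phi$ into a hypergraph, called its \emph{gadget}. The \emph{terminals} of the gadget are the variables of the template and a vertex $f$; all other vertices are \emph{private}. We read a variable as true if its color differs from that of $f$. We will ensure that a coloring of the terminals extends to a $2$-coloring of the gadget if and only if it satisfies the template.

Represent each negated variable by a new vertex, joined to the variable by an edge of size two. The clause $y_1\lor\dots\lor y_k$ is then expressed by the edge $\{f,y_1,\dots,y_k\}$. While there is an edge $\{a_1,\dots,a_t\}$ with $t\ge4$, replace it by $\{a_1,a_2,b\}$, $\{b,b'\}$ and $\{b',a_3,\dots,a_t\}$, where $b$ and $b'$ are new. Put all vertices obtained so far in part $0$. Finally, replace each edge $\{a_1,\dots,a_t\}$ by an edge on new vertices $a'_1,\dots,a'_t$ from different parts, and join each $a_i$ to $a'_i$ by a new path of four edges of size two. Such a path forces its ends to have the same color. Depending on the part of $a'_i$, the parts along the path are $0,1,0,1,0$, or $0,1,2,0,1$, or $0,1,0,1,2$. Now each edge has its vertices in different parts, and each edge at a terminal joins it to a single private vertex in part $1$.

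The roles of the blueprint are the variables of a cell, the symbol $f$, and the private vertices of all gadgets. For each template of a cell $c$, we place the private vertices of its gadget at $c$, the variables at the cells that they belong to, and $f$ at the first cell. All edges of the gadget can then be specified as inner or outer edges.

Let $B$ be legal, and restrict each gadget to the vertices that exist and lie in $W$. If a terminal is lost, then every coloring of the other terminals extends, because we could color the lost terminals so as to satisfy the template. If no terminal is lost, then all colorings that satisfy the clause still extend. Up to swapping the colors there is only one other coloring of the terminals, so the restricted gadget either enforces its clause or enforces nothing. We can tell which in constant time. Different gadgets share only terminals. Thus, $H(B)[W]$ is $2$-colorable if and only if the list $\Psi$ of enforced clauses is satisfiable. Part~(b) now follows from Lemmas~\ref{lem:critical} and~\ref{lem:cook}(b). For part~(a), take a fitting board for $w$; when all vertices are present, we have $\Psi=\Phi(B)$.
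\end{proof}

\section{From Hypergraphs to Profiles}\label{sec:profiles}
A \emph{rotation} of a vote moves some number of its top candidates to the bottom, keeping their order. The \emph{circle} of a vote is the set of its rotations, which we identify with a cyclic order of $C$. Two votes lie in different circles if and only if they induce different cyclic orders on some three candidates. So circles are the classes of an equivalence relation whose negation is local. (In the language of permutation patterns, the rotations form a pattern class consisting of groups; see \citet{AB01}.) An \emph{arc} of a cyclic order is a set of consecutive elements.

\paragraph{Labeled Blocks}
We need to store labels in such a way that any two of three circles can read them. To this end, we use a cyclic version of a standard tool for permutation patterns, inflation by simple permutations \citep{AA05}. Let the set of \emph{labels} $\Theta$ consist of the twelve types and three further labels: \emph{origin}, \emph{short} and \emph{long}. The next lemma is proved in Appendix~\ref{app:profiles} by an explicit construction.

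\begin{lemma}\label{lem:patterns}
There are a prime $p\ge|\Lambda|+3$ and cyclic orders $O^\theta_0,O^\theta_1,O^\theta_2$ of $\Zp=\{1,\dots,p-1\}$, for $\theta\in\Theta$, such that the following holds whenever $i\ne j$.
\begin{enumerate}
\item[(a)] A set that is an arc of both $O^\theta_i$ and $O^\theta_j$ has at most one or at least $p-2$ elements.
\item[(b)] $O^\theta_i$ and $O^\theta_j$ agree on some set of seven elements, and are opposite on another such set.
\item[(c)] If a permutation of $\Zp$ maps $O^\theta_i$ to $O^{\theta'}_{i'}$ and $O^\theta_j$ to $O^{\theta'}_{j'}$, where $i'\neq j'$, then $(\theta,i,j)=(\theta',i',j')$ and the permutation is the identity.
\end{enumerate}
\end{lemma}

Let $i\ne j$. An \emph{$(i,j)$-copy} with label $\theta$ in a pair of circles $(D,E)$ is an injection $\varphi:\Zp\to C$ such that $D$ and $E$ induce the cyclic orders $\varphi(O^\theta_i)$ and $\varphi(O^\theta_j)$ on its image. If there is such a copy, we say that $D$ and $E$ are \emph{linked}. This relation is symmetric, and linked circles are different. A \emph{full copy} with label $\theta$ in $(D_0,D_1,D_2)$ is an injection $\varphi$ such that each $D_i$ induces $\varphi(O^\theta_i)$. We apply all these terms to votes via their circles.

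The \emph{block} of a copy $\varphi$ consists of its label and the restriction of $\varphi$ to $\Zp\setminus\{1\}$. The \emph{head} of the block is $\varphi(2)$. For $i\in\{0,1,2\}$, its \emph{$i$-th listing} is the list of its $p-2$ candidates in the order in which they follow $\varphi(1)$ in $\varphi(O^\theta_i)$.

\paragraph{Reading a Board}
Every pair of circles $(D_0,D_1)$ defines a board $B(D_0,D_1)$, as follows. Consider the blocks of all $(0,1)$-copies in $(D_0,D_1)$. The cells are the blocks whose label is a type. Given an origin block $o$, write $c<_id$ if the heads of $o$, $c$ and $d$ are distinct and appear in this cyclic order in $D_i$.
\begin{itemize}
\item $S(c,d)$ holds if, for some origin block and some short block $e$, we have $e<_0c<_0d$ and $c<_1d<_1e$.
\item $K(d,c)$ holds if, for some origin block, some long block $e$, and some cells $c',d'$ with $S(c,c')$ and $S(d',d)$, we have $c<_0e<_0c'$ and $d'<_1e<_1d$.
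\end{itemize}

\begin{definition}[Frames]
A \emph{frame} is a triple of circles $(D_0,D_1,D_2)$ that has a full copy. It is \emph{sound} if the following conditions hold.
\begin{enumerate}
\item[(F1)] For all $i\ne j$, every $(i,j)$-copy in $(D_i,D_j)$ is a full copy with the same label.
\item[(F2)] If $c$ and $d$ are different blocks of full copies, then for each $i$ the $i$-th listing of $c$ followed by the $i$-th listing of $d$ has no repetitions and appears in this cyclic order in $D_i$.
\item[(F3)] The board $B(D_0,D_1)$ is legal.
\end{enumerate}
\end{definition}

A vote specifies a vertex by the place where it cuts its circle. Number the roles as $1,\dots,|\Lambda|$. For a block $c$ and a role $\lambda\in\Lambda_i$, we say that a vote \emph{plays} $(c,\lambda)$ if it ranks entry $\lambda+1$ of the $i$-th listing of $c$ above entry $\lambda$.

\begin{definition}[Conflicts]
A \emph{conflict} is a pair or triple of votes of one of the following kinds.
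\begin{itemize}
\item A pair $(u_i,u_j)$ has an $(i,j)$-copy, or a triple $(u_0,u_1,u_2)$ has a full copy, whose block $c$ is labeled by a type. This type has an inner edge that consists of one role $\lambda_h\in\Lambda_h$ for each of the votes $u_h$, and each $u_h$ plays $(c,\lambda_h)$.
\item A pair $(u_0,u_1)$ has circles $(D_0,D_1)$, an outer edge $(\lambda,\lambda')$ gives the edge $\{(c,\lambda),(d,\lambda')\}$ of $H(B(D_0,D_1))$, the vote $u_1$ plays $(c,\lambda)$, and $u_0$ plays $(d,\lambda')$.
\end{itemize}
\end{definition}

Any two votes of a conflict are linked, and the circles of a three-vote conflict form a frame.

\paragraph{The Forbidden Minors}
We forbid the following configurations.
\begin{enumerate}
\item[(M1)] Three votes from pairwise different circles that induce the same cyclic order on some $2p$ candidates.
\item[(M2)] Three votes $u,v,v'$ from pairwise different circles such that $(u,v)$ has an $(i,j)$-copy and $(u,v')$ has an $(i',j')$-copy, where $i\ne i'$ or $j=j'$.
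\item[(M3)] Three votes whose circles form a frame that is not sound.
\item[(M4)] A conflict.
\end{enumerate}
Each of these properties is local. Indeed, a block is witnessed by $p-1$ candidates, and a pair in $S$ or $K$ by a bounded number of blocks. A conflict, or a violation of (F1), (F2) or (F3), is witnessed by a bounded number of copies and of pairs in $S$ and $K$. Let $\cQ$ be the resulting finite set of minors. Each of them has two or three votes, from pairwise different circles. All steps of the construction, including those in the appendix, are effective.

The properties (M1)--(M3) depend only on the circles of the votes. We call a set of circles \emph{admissible} if no three of its members have one of these properties. Thus, a profile is in $\Forb(\cQ)$ if and only if its set of circles is admissible and it has no conflict.

\begin{lemma}\label{lem:frame}
Suppose that an admissible set $\mathcal D$ contains the circles of a frame $(D_0,D_1,D_2)$. Then $B=B(D_0,D_1)$ is legal, and the following holds.
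\begin{enumerate}
\item[(a)] No other circle of $\mathcal D$ is linked with $D_0$, $D_1$ or $D_2$. If $(D_a,D_b)$ has an $(i,j)$-copy, then $(i,j)=(a,b)$.
\item[(b)] Say that a vote in $D_i$ \emph{represents} a vertex $(c,\lambda)$ of $H(B)$ if $\lambda\in\Lambda_i$ and the vote plays $(c,\lambda)$. Let $P'$ be a profile with votes in $D_0\cup D_1\cup D_2$, and let $W$ be the set of vertices represented by its votes. Then $P'$ can be split into two groups without conflicts if and only if $H(B)[W]$ is $2$-colorable.
\end{enumerate}
\end{lemma}
\begin{proof}
The frame is sound by (M3), so $B$ is legal. Suppose that $E\in\mathcal D$ and $(D_a,E)$ has an $(i,j)$-copy. For each $h\ne a$, the pair $(D_a,D_h)$ has an $(a,h)$-copy. If $D_h\ne E$, then (M2) gives $i=a$ and $j\ne h$. Since also $j\ne i$, this leaves no value for $j$ if $E$ is outside the frame, and it leaves only $j=b$ if $E=D_b$. This proves (a).

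By (a) and (F1), the conflicts in $P'$ are exactly the sets obtained by choosing a representative for each vertex of an edge of $H(B)$. A rotation of a list reverses at most one pair of consecutive entries. Applying this to one listing, and to two concatenated listings as in (F2), we see that each vote represents at most one vertex. So the hypergraph of conflicts arises from $H(B)[W]$ by duplicating vertices and adding isolated vertices. Neither operation affects $2$-colorability.
\end{proof}

It remains to give the two reductions.

\begin{proposition}\label{prop:forward}
$L$ reduces to \textsc{$\Forb(\cQ)$ Voter $2$-Partition}.
\end{proposition}
\begin{proof}
Given $w$, let $B$ be the standard board from Proposition~\ref{prop:hyper}(a), with cells $c_1,\dots,c_N$ and $n$ columns.

\smallskip\noindent\textbf{Instance.}
We create labeled \emph{tokens}: an origin, the cells $c_1,\dots,c_N$ labeled by their types, short tokens $e_1,\dots,e_{N-1}$, and long tokens $g_{n+1},\dots,g_N$. We arrange them in three lists. Lists $0$ and $1$ start with the origin and contain the cells in the order $c_1,\dots,c_N$. The other tokens go into the gaps before and after the cells, in any order within a gap:
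\begin{itemize}
\item in list $0$, the token $e_t$ is in the gap before $c_t$, and $g_t$ is in the gap after $c_{t-n}$;
\item in list $1$, the token $e_t$ is in the gap after $c_{t+1}$, and $g_t$ is in the gap before $c_t$.
\end{itemize}
List $2$ is the reverse of list $0$. Each token $z$ has candidates $(z,x)$ for $x\in\Zp\setminus\{1\}$. To obtain the circle $D_i$, take list $i$ and replace each token $z$, with label $\theta$, by its candidates, in the order in which the elements $x$ follow $1$ in $O^\theta_i$. The map $x\mapsto(z,x)$, extended by sending $1$ to any candidate of another token, is a full copy in $(D_0,D_1,D_2)$. We call these copies \emph{intended}, and identify each token with their block. For each vertex $(c,\lambda)$ of $H(B)$ with $\lambda\in\Lambda_i$, the profile $P$ has the vote in $D_i$ whose top candidate is entry $\lambda+1$ of the $i$-th listing of $c$. This vote plays $(c,\lambda)$.

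\smallskip\noindent\textbf{All copies are intended.}
Let $\varphi$ be an $(i,j)$-copy with label $\theta$ in $(D_a,D_b)$, where $a\ne b$. The candidates of a token form an arc of both circles, so their preimage is an arc of both $O^\theta_i$ and $O^\theta_j$. By Lemma~\ref{lem:patterns}(a), the image of $\varphi$ contains either at most one candidate of the token or all $p-2$ of them.

Suppose that the former holds for all tokens. By Lemma~\ref{lem:patterns}(b), lists $a$ and $b$, read cyclically, agree on some seven tokens and are opposite on some seven tokens. However, any seven tokens include three from one of the following classes: the origin and the cells, the short tokens, and the long tokens. On these three tokens, lists $0$ and $1$ agree, and list $2$ is opposite to both. So lists $0$ and $1$ are never opposite on seven tokens, and list $2$ never agrees with another list on seven tokens. This is a contradiction.

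Hence the image of $\varphi$ consists of all candidates of a token $z$, with some label $\theta'$, and one further candidate. If we rename $(z,x)$ as $x$ and the further candidate as $1$, then $D_a$ and $D_b$ induce $O^{\theta'}_a$ and $O^{\theta'}_b$. By Lemma~\ref{lem:patterns}(c), we have $(\theta,i,j)=(\theta',a,b)$, and $\varphi$ is intended.

\smallskip\noindent\textbf{Correctness.}
It follows that (M2) does not occur in $P$, that $(D_0,D_1,D_2)$ is the only frame, and that it satisfies (F1) and (F2). The only cells that come after $e_t$ in list $0$ and before $e_t$ in list $1$ are $c_t$ and $c_{t+1}$, so the relation $S$ of $B(D_0,D_1)$ is that of $B$. The token $g_t$ then yields exactly the pair $K(c_t,c_{t-n})$. Thus $B(D_0,D_1)=B$, and the frame is sound. Finally, any $2p$ candidates include three from different tokens, and $D_0$ and $D_2$ are opposite on these three. So (M1) does not occur either.

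Therefore $\{D_0,D_1,D_2\}$ is admissible. By Lemma~\ref{lem:frame}(b), $P$ is a yes-instance if and only if $H(B)$ is $2$-colorable, that is, if and only if $w\in L$.
\end{proof}

\begin{proposition}\label{prop:backward}
\textsc{$\Forb(\cQ)$ Voter $2$-Partition} reduces to $L$.
\end{proposition}
\begin{proof}
Let $P$ be an arbitrary profile. If it has fewer than $(2p)^{16}$ candidates, then it has a bounded number of distinct votes, and we solve the instance by brute force. Assume from now on that it has at least $(2p)^{16}$ candidates.

We claim that an admissible set has at most four circles. Any two linear orders of $s^2$ elements are identical or opposite on some $s$ elements \citep{ES35}. Given votes from five circles, we apply this fact four times to find $2p$ candidates on which each vote is identical or opposite to the first one. Three of the votes coincide on these candidates, which gives (M1) and proves the claim. In particular, if $P$ has more than eight circles, then it is a no-instance.

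Otherwise, define a \emph{plan} to be a pair $(\cU,\cV)$ of admissible sets whose union is the set of circles of $P$. There are boundedly many plans, and we can list them in polynomial time. A plan is \emph{feasible} if $P$ has a partition into groups $U$ and $V$ without conflicts such that all circles of $U$ are in $\cU$ and all circles of $V$ are in $\cV$. Then $P$ is a yes-instance if and only if some plan is feasible. We consider each plan in turn.

\smallskip\noindent\textbf{Case 1:} $\cU\cap\cV$ does not contain the circles of a frame.
The plan fixes the group of every vote whose circle is outside $\cU\cap\cV$. Introduce a Boolean variable for the group of each remaining vote. Every three-vote conflict contains a vote whose group is fixed, so each conflict constrains at most two variables. Hence feasibility is an instance of 2-SAT.

\smallskip\noindent\textbf{Case 2:} $\cU\cap\cV$ contains the circles of a frame $(D_0,D_1,D_2)$.
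Every other circle of $P$ lies in an admissible set together with this frame. By Lemma~\ref{lem:frame}(a), it is not linked with any $D_i$. So no conflict contains both a vote of the frame and a vote outside it. As $|\cU|,|\cV|\le4$, there are at most two other circles. Their votes have only two-vote conflicts, and we handle them by 2-SAT. The plan places no restriction on the votes of the frame. By Lemma~\ref{lem:frame}(b), these votes can be split if and only if $H(B)[W]$ is $2$-colorable, where the legal board $B$ and the set $W$ can be computed in polynomial time.

\smallskip
The circles of a frame are pairwise linked. So if Case~2 occurs for some plan, then $D_0,D_1,D_2$ are the only circles of $P$ that form a frame, and by Lemma~\ref{lem:frame}(a) they do so only in this order. Hence $B$ and $W$ are the same for all plans in Case~2. By Proposition~\ref{prop:hyper}(b), we either learn the answer for $P$, or obtain a single word $w$ such that $P$ is a yes-instance if and only if $w\in L$. In the latter case we output $w$. Whenever we know the answer, we output a fixed member or a fixed non-member of $L$, which exist because $L$ is nontrivial.
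\end{proof}

Propositions~\ref{prop:forward} and~\ref{prop:backward} together prove Theorem~\ref{thm:main}.

\section{Conclusion and Future Directions}
For finite sets of forbidden minors, the complexity of \textsc{Voter $2$-Partition} changes abruptly between two and three voters. With two voters per minor the problem is always in P. With three, it can be equivalent to any nontrivial problem in NP. Thus, the theorem of \citet{KE22} can be completed to a classification for $3\times3$ minors with distinct votes, but not for all three-voter minors, unless $\mathrm P=\mathrm{NP}$.

The domains in Theorem~\ref{thm:main} are artificial: their minors have many candidates, and their profiles may contain Condorcet cycles. A dichotomy may still hold for the subdomains of the single-peaked domain, or for domains with a single forbidden minor. Also, our reduction to $L$ relies on 2-SAT, and hence on there being two groups. We do not know whether Theorem~\ref{thm:main} has an analogue for three or more groups.

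\appendix
\section{Omitted Material from Section~\ref{sec:hyper}}\label{app:hyper}
\begin{proof}[Proof of Lemma~\ref{lem:cook}]
Take a polynomial-time nondeterministic machine for $L$ with a single one-way infinite tape and blank symbol $\Box$. We may assume that it is \emph{oblivious}: its head movements and halting time depend only on the length of the input. Indeed, it can write down a certificate of a fixed polynomial length and then run an oblivious deterministic verifier \citep[Chapter~1]{AB09}. We also assume that the accepting state is a halting state, that the machine idles in place once it has halted, and that a transition is available for every state and symbol.

A \emph{content} consists of a tape symbol and, if the head is present, a state and a transition available for this state and symbol. The variables of a cell encode a content, a \emph{border flag}, and a \emph{left} and a \emph{right record}, each of which is a content or the symbol $\#$. There are two further variables, $\mathit{acc}$ and $\mathit{skip}$. We require that the encoding is valid, and impose the following constraints on each cell $c$.
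\begin{itemize}
\item If $c$ is not a $\Diamond$-cell, then its tape symbol is its letter. If such a cell is first, it has the border flag and holds the head in the initial state. Otherwise it has neither the flag nor the head.
\item If $c$ has the border flag, then its left record and the right record of its predecessor (if $c$ is not first) are $\#$. Otherwise, if $c$ is not first, these records are the content of the predecessor and the content of $c$, respectively.
\item If $c$ is a $\Diamond$-cell, then it has the same border flag as $K(c)$. Its tape symbol, and the presence and state of the head, are those produced in one step by the content and the two records of $K(c)$. A head that moves across a border disappears.
\item The variable $\mathit{acc}$ is true if and only if $c$ holds the head in the accepting state. If $c$ is not first, then $\mathit{skip}$ has the same value as in the predecessor.
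\end{itemize}
Each constraint concerns boundedly many variables of $c$ and of at most one other cell, so it can be written as a finite list of templates. For first types, put the template $\neg\mathit{skip}$ at the start of the list. For last types, put $\mathit{skip}\lor\mathit{acc}$ at the end. Repeat other templates to make all lists equally long. This gives (a).

Let $B$ be a standard board for $w$ with $n$ columns and $N$ cells, and ignore the first and the last clause of $\Phi_0(B)$. The remaining clauses say that the border flags mark the first column, that $\mathit{skip}$ is constant, and that the rows are consecutive configurations of a computation on $w$, cut off after $n$ tape squares. The final row may be partial. These clauses can be satisfied with either value of $\mathit{skip}$, which gives (c).

The whole formula is satisfiable if and only if, in some such computation, $c_N$ holds the head in the accepting state. By obliviousness, all computations on $w$ visit the same number $s$ of squares, and halt after the same number $\tau$ of steps on the same square $h$. We can find $s$, $\tau$ and $h$ by simulating one computation. Call $B$ \emph{fitting} if $n\ge s$, $\lfloor(N-1)/n\rfloor\ge\tau$ and $N\equiv h\pmod n$. Then $\Phi_0(B)$ is satisfiable if and only if $B$ is fitting and $w\in L$. Taking $n=\max\{s,|w|\}$ and $N=(\tau+1)n+h$ yields a fitting board. This gives (b).
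\end{proof}

\section{Omitted Material from Section~\ref{sec:profiles}}\label{app:profiles}
\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
Choose distinct primes $\pi_\theta\ge7$ for $\theta\in\Theta$, and a prime $p\ge|\Lambda|+3$ that exceeds every $\pi_\theta^6$. For $g\in\Zp$, let $O(g)$ be the cyclic order $g,2g,\dots,(p-1)g$, computed modulo $p$. In $O(g)$ the successor of $x$ is $x+g$, except that the successor of $-g$ is $g$. We set
\[
O^\theta_0=O(1),\qquad O^\theta_1=O(\pi_\theta),\qquad O^\theta_2=O(\pi_\theta^3).
\]
Multiplication by $g^{-1}$ maps the pair $(O(g),O(h))$ to $(O(1),O(h/g))$. So $(O^\theta_i,O^\theta_j)$ is isomorphic to $(O(1),O(\rho))$, where $\rho=\pi_\theta^{e}$ and the exponent $e\in\{\pm1,\pm2,\pm3\}$ determines $(i,j)$. Parts (a) and (b) are symmetric in $i$ and $j$. For them we may therefore assume that $e>0$, so that $\rho$ is an integer with $\rho\ge7$ and $7\rho\le\rho^2<p$.

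(a) Suppose that $A$ is a common arc with $2\le|A|\le p-3$. Passing to the complement if necessary, we may assume that $|A|\le(p-1)/2$. If $|A|=2$, then the difference of its elements modulo $p$ lies both in $\{\pm1,\pm2\}$ and in $\{\pm\rho,\pm2\rho\}$, which is impossible. So $|A|\ge3$. Since $A$ is an arc of $O(\rho)$, at most two elements $x\in A$ satisfy $x+\rho\notin A$, namely the last element of this arc and $-\rho$. Since $A$ is an arc of $O(1)$, one of $A$ and $A\cup\{0\}$ is a cyclic interval $I$ of $\mathbb Z_p$. The complement of $I$ has at least $(p-1)/2\ge\rho$ elements. The last three elements of $A$ are within distance $3<\rho$ of the end of $I$, so adding $\rho$ takes all three out of $I$. This is a contradiction.

(b) The elements $\rho,2\rho,\dots,7\rho$ appear in this order in both $O(1)$ and $O(\rho)$. Next, for $k=0,\dots,6$, let $y_k$ be the integer with
\[
kp+(6-k)\rho<\rho y_k\le kp+(7-k)\rho .
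\]
Then $0<y_0<\dots<y_6<p$, so the residues $\rho y_k\bmod p$ appear in $O(\rho)$ in order of increasing $k$. They decrease with $k$, so they appear in $O(1)$ in the opposite order.

(c) By the choice of $p$, the residues $\pi_\theta^e$ are pairwise distinct and differ from $\pm1$ and $\pm2$. Represent $\rho$ by an integer with $3\le\rho\le p-3$. It suffices to show that the isomorphism class of $(O(1),O(\rho))$ determines $\rho$, and that this pair has no automorphism besides the identity.

Let the \emph{weight} of $x$ be the number of steps along $O(1)$ that lead from $x$ to its successor in $O(\rho)$. Isomorphisms preserve weights. The $p-1-\rho\ge2$ elements $x<p-\rho$ have weight $\rho$, and the $\rho-1\ge2$ elements $x>p-\rho$ have weight $\rho-1$. The weight of $p-\rho$ is congruent to $2\rho-1$ modulo $p-1$, so it differs from both. Hence $p-\rho$ is the only element whose weight is unique, and $\rho$ can be recovered as the weight of its predecessor in $O(1)$. An automorphism fixes $p-\rho$ and preserves $O(1)$, so it is the identity.
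\end{proof}

\end{document}
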